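# Globally optimal promotions on general networks with bounded influence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fibich and Golan showed that an optimal promotion in the Bass model on a network with $M$ nodes solves $2^M-1$ coupled boundary-value problems, and they reduced this system on symmetric networks. We obtain a reduction that needs no symmetry. We assume that the influence rates respond to the square root of the spending, that every node has a positive external rate, and that the normalized rates, relative responses and discount rate are bounded by a number $\kappa$. The boundary-value problems are then exactly equivalent to $\nabla g=0$ for an analytic function $g$ whose number of variables is polynomial in $\kappa$ and independent of $M$. The globally optimal promotions correspond to the maximizers of $g$. For fixed $\kappa$, a randomized algorithm with sampling access to the network finds an $\varepsilon$-optimal promotion in $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ operations, for any $M$, and the power $\varepsilon^{-2}$ is optimal. When $\kappa$ may grow with $M$, the problem is NP-hard for a fixed $\varepsilon$. Finally, optimal advertising is nonincreasing if there is no discounting or no promotion of peer effects, but in general it can increase, even on a complete network.

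## 1 Introduction

A firm that launches a new product can pay for advertising, and it can pay to strengthen word of mouth. The return on both depends on their timing and on who influences whom. In the Bass model [4], the two kinds of spending raise the external and the internal influence rates, respectively. When the model is placed on a social network, adoptions are random, and the expected adoption level is governed by exponentially many master equations [7].

Fibich and Golan [8, Theorem 1] applied Pontryagin's maximum principle to these equations. They found that on a network with $M$ nodes, an optimal promotion satisfies a system of $2^M-1$ boundary-value problems. Two difficulties remain. The system is too large to solve unless the network is small or highly symmetric. It is also only a necessary condition, and we will see that it can have solutions that earn an arbitrarily small fraction of the optimal profit.

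This paper addresses both difficulties for the square-root response law, which is the main law used in [8]. In place of symmetry we assume positive external rates and a bound $\kappa$ on the normalized parameters, see (3). There is no restriction on the size, degrees or cycles of the network, or on the planning horizon. We show that *the search for a globally optimal promotion reduces exactly to a maximization whose dimension depends only on $\kappa$*. We then solve this problem to any accuracy at a cost that does not depend on $M$.

### 1.1 Literature review

Optimal advertising in the compartmental Bass model goes back to Horsky and Simon [10]. Kandhway and Kuri [11] studied a degree-based mean-field model without discounting. They proved that optimal controls exist, and gave conditions under which they are unique and nonincreasing. Lokhov and Saad [14] optimized time-dependent controls on a given network by message passing. Their equations are approximate on networks with cycles, and their iteration has no guarantee of global optimality.

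For the exact stochastic model, the closest work is [8]. It reduces the general system to $M$ boundary-value problems on complete networks, and to one or two on infinite complete networks and on the infinite line. We are not aware of an earlier reduction, or of a global algorithm with cost polynomial in $M$, for general networks. Colaneri et al. [6] proved that the cost of a positive bilinear system is convex when the control enters only on the diagonal. Advertising is a control of this type, but the promotion of peer effects is not.

In the seeding problem of Kempe et al. [12], the decision is a set of initial adopters. Borgs et al. [5] treated it by sampling backward from random nodes, and a $(1-1/e-\varepsilon)$-approximation can now be found in nearly linear time [16, 18]. Alimohammadi et al. [1] used local samples to predict the size of an uncontrolled epidemic.

### 1.2 Methodological contributions

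We read the master equations as the equations of a set-valued process that runs backward in time, which is the duality of Harris [9]. The key observation is that external influences kill this process at a rate proportional to its size. As a result, the marginal value of a promotion is Lipschitz in time and analytic in the promotion, with bounds that do not involve $M$.

The rapidly varying part of a promotion is therefore determined by its slowly varying part. We eliminate it by a Lyapunov–Schmidt argument of the kind used by Amann and Zehnder [3]. The remaining function need not be concave, but it is analytic in a bounded number of variables, so it can be reconstructed from few noisy values and maximized globally.

The method has two limitations. The necessary conditions of [8] allow general response functions, whereas we treat the square-root law. Also, our constants are large, so the algorithm establishes the complexity of the problem and is not meant as a practical code.

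### 1.3 Characteristics of optimal promotions

Fibich and Golan listed several characteristics of the optimal promotions in their examples, and left open whether these hold on all networks. We settle the first two.

1. *Optimal advertising need not decrease with time.* Under our assumptions it is nonincreasing if there is no discounting, or if peer effects cannot be promoted. In general its relative growth rate is at most twice the discount rate, and this bound is sharp.
2. *The optimal promotion of peer effects need not have a single peak.* It can have arbitrarily many.

### 1.4 Paper organization

Section 2 presents the model and the system of [8]. Section 3 gives the exact reduction. Section 4 gives the algorithm and the lower bounds. Section 5 concerns the dependence of optimal promotions on time. The proofs are in the appendices.

## 2 Model formulation

The nodes are $\mathcal M=\{1,\dots,M\}$. Let $X_j(t)=1$ if $j$ has adopted by time $t$, and $X_j(t)=0$ otherwise. Initially nobody has adopted, and adoption is permanent. A nonadopter $j$ adopts at the rate $p_j+\sum_{k\ne j}q_{k\to j}X_k$, where

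$$
p_j=p_j^0+b_ju_p(t),\qquad q_{k\to j}=q^0_{k\to j}+b_{k\to j}u_q(t),\qquad u=(u_p,u_q):=(\sqrt{s_p},\sqrt{s_q}). \tag{1}
$$

All coefficients are nonnegative, and $s_p,s_q$ are the spending rates per consumer. A *promotion* is a piecewise-continuous $u\ge0$. We identify functions that agree almost everywhere.

Let $f=\frac1M\sum_j\mathbb E X_j$, let $\gamma>0$ be the income per sale, and let $\theta\ge0$ be the discount rate. The horizon is $0<T\le\infty$, with $\theta>0$ if $T=\infty$. The profit is

$$
\Pi[u]=R[u]-\langle u,u\rangle,\qquad R[u]:=\gamma\int_0^Te^{-\theta t}f'\,dt,\qquad \langle u,v\rangle:=\int_0^Te^{-\theta t}(u_pv_p+u_qv_q)\,dt. \tag{2}
$$

We write $\|u\|^2=\langle u,u\rangle$ for real $u$, and $\|u\|_\infty$ for the supremum over time and over the two components. Let $\Pi^{\rm opt}$ be the supremum of $\Pi$ over all promotions. A promotion is *$\varepsilon$-optimal* if $\Pi[u]\ge\Pi^{\rm opt}-\varepsilon\gamma$.

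We assume that $p_*:=\min_jp_j^0>0$. Unless stated otherwise, we choose the units of time and money so that $p_*=\gamma=1$. This divides all rates by $p_*$, and multiplies the ratios $b_j/p_j^0$ and $b_{k\to j}/q^0_{k\to j}$ by $\sqrt{\gamma p_*}$. With $q_j^0:=\sum_kq^0_{k\to j}$, our standing assumption is that for some $\kappa\ge2$ and all $j,k$,

$$
p_j^0+q_j^0\le\kappa,\qquad b_j\le\kappa p_j^0,\qquad b_{k\to j}\le\kappa q^0_{k\to j},\qquad\theta\le\kappa. \tag{3}
$$

Such a $\kappa$ exists whenever the promotion creates no new edges. For example, the finite complete networks computed in [8, Section 4] satisfy (3) with $\kappa=11$, for every $M$.

For $\emptyset\ne\Omega\subset\mathcal M$, let $S_\Omega(t)$ be the probability that no node of $\Omega$ has adopted. Let $p_\Omega$, $b_\Omega$ and $q_{k\to\Omega}$ be the sums of $p_j$, $b_j$ and $q_{k\to j}$ over $j\in\Omega$. The master equations [7, 8] are

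$$
S'=AS,\quad S_\Omega(0)=1,\qquad (Ax)_\Omega:=-p_\Omega x_\Omega+\sum_{k\notin\Omega}q_{k\to\Omega}\,(x_{\Omega\cup\{k\}}-x_\Omega). \tag{4}
$$

By (1), $A=A_0+u_pB_p+u_qB_q$ with constant matrices $A_0,B_p,B_q$. Let $\nu$ be the row vector that equals $1/M$ on singletons and zero elsewhere, so that $f=1-\nu S$. If the adjoint variables of [8] are written as $\Psi=e^{-\theta t}(\nu-\mu)$, their equations become

$$
\mu'=-\mu A+\theta(\mu-\nu),\qquad \mu(T)=\nu\quad(\mu\text{ bounded if }T=\infty). \tag{5}
$$

The Hamiltonian is $e^{-\theta t}H$, where $H=-\mu AS-u_p^2-u_q^2$. Maximizing it gives

$$
u=\Phi(u),\qquad \Phi_i(u)(t):=-\tfrac12\,\mu(t)B_iS(t),\qquad i=p,q. \tag{6}
$$

Equations (4)–(6) are the $2^M-1$ boundary-value problems of [8, Theorem 1] under the law (1). We call a solution $u\ge0$ of these equations an *extremal*.

## 3 Exact reduction on general networks

Given $T_0\le T$ and $n$, divide $[0,T_0)$ into $n$ equal cells. We identify $a\in\mathbb C^{2n}$ with the pair of step functions that take these values on the cells and vanish after $T_0$. Let $P$ be the orthogonal projection onto such step functions. Thus, $Pu$ lists the discounted averages of $u_p$ and $u_q$ over the cells.

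**Theorem 1.** *Assume (1) and (3). There are an integer $n=O(\kappa^{16}\log\kappa)$, which depends only on $\kappa$, and a time $T_0$, which depends only on $\kappa$ and $T$, with the following properties. For every $a\in\mathcal A:=[0,\kappa^2]^{2n}$, the iteration*

$$
u\leftarrow a+(I-P)\Phi(u), \tag{7}
$$

*started at $u=a$, converges to a limit $u_a$, and each step at least halves the error in $\|\cdot\|_\infty$. Let $g(a):=\Pi[u_a]$. Then:*

1. *$g$ extends holomorphically to the points of $\mathbb C^{2n}$ at $\ell^\infty$-distance less than $1/(24\kappa^2)$ from $\mathcal A$, and $|g|\le\kappa^{O(1)}$ there.*
2. *$u$ is an extremal if and only if $u=u_a$ for some $a\in\mathcal A$ with $\nabla g(a)=0$.*
3. *An optimal promotion exists, and $u$ is an optimal promotion if and only if $u=u_a$ for some maximizer $a$ of $g$ on $\mathcal A$.*

*The implied constants are absolute.*

*Proof.* See Appendix A. ∎

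Thus, the $2^M-1$ boundary-value problems are equivalent to $2n$ scalar equations, and part 3 supplies the missing sufficient condition. For other values of $a$, the function $u_a$ may be slightly negative, but the rates (1) remain nonnegative. The definition of $g$ still involves the master equations. In Section 4 we will evaluate it without solving them.

Intuitively, a rapid oscillation of $u$ costs as much as a slow variation of the same amplitude, but its effects on adoption nearly cancel. Only the slow variations can therefore make the profit nonconcave.

In two cases the number of unknowns is much smaller. The first is the convexity phenomenon of [6], and the second reduces to that phenomenon by a change of time.

**Theorem 2.** *Assume (1) and (3).*

1. *If all $b_{k\to j}=0$, there is exactly one extremal, and it is the optimal promotion.*
2. *Let $\theta=0$, and let $b_{k\to j}=\beta q^0_{k\to j}$ for a common $\beta>0$. Then every extremal is strictly more profitable than any other promotion with the same value of $\int_0^Tu_q\,dt$. In particular, this single number determines the extremal.*

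*Proof.* See Appendix B. ∎

## 4 Computing optimal promotions

Our algorithm is given $\kappa$, $\theta$ and $T$. It accesses the network by three kinds of queries:

- draw a uniformly random node;
- given $j$, read $p_j^0$, $b_j$ and $q_j^0$;
- given $j$ with $q_j^0>0$, draw $k$ with probability $q^0_{k\to j}/q_j^0$, and read $b_{k\to j}/q^0_{k\to j}$.

If the network is given as a list of edges, these queries take constant time after linear-time preprocessing. We count as one operation each query, uniform random number, comparison, real arithmetic operation, and evaluation of $\exp$, $\log$ or the integer part.

**Theorem 3.** *Assume (1) and (3), and let $0<\varepsilon\le1/10$. There is a randomized algorithm that, with probability at least $2/3$, returns a piecewise-constant $\varepsilon$-optimal promotion. It uses at most*

$$
\varepsilon^{-2}\,\big(\log(1/\varepsilon)\big)^{\kappa^{O(1)}}
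$$

*operations, regardless of $M$ and $T$.*

*Proof.* See Appendix C. ∎

The next result shows that an arbitrary extremal cannot replace the global search, that the power $\varepsilon^{-2}$ cannot be lowered, and that a bound on $\kappa$ is needed.

**Theorem 4.** *The following statements hold for the model (1)–(3), already with $\theta=0$.*

1. *For every $\delta>0$, some network has an extremal $u$ with $\Pi[u]<\delta\,\Pi^{\rm opt}$.*
2. *There are $\kappa_0$ and $c>0$ such that, for all small $\varepsilon$, any algorithm that finds an $\varepsilon$-optimal promotion with probability $2/3$ on all networks with $\kappa=\kappa_0$ needs at least $c\,\varepsilon^{-2}$ queries in the worst case.*
3. *For some $\varepsilon_0>0$, it is NP-hard to find a piecewise-constant $\varepsilon_0$-optimal promotion, even when $\kappa\le M^{O(1)}$.*

*Proof.* See Appendix D. ∎

## 5 Optimal promotions over time

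**Theorem 5.** *Consider the model (1)–(3).*

1. *On every network, $e^{-2\theta t}s_p^{\rm opt}(t)$ is nonincreasing.*
2. *If $\theta=0$, or if all $b_{k\to j}=0$, then $s_p^{\rm opt}(t)$ is nonincreasing.*
3. *In unnormalized units, fix $M\ge2$, $T$, and $\gamma,\theta,q_0,\delta>0$. There are $p_0,b_p,b_q>0$ such that on the complete network with $p_j=p_0+b_pu_p$ and $q_{k\to j}=(q_0+b_qu_q)/(M-1)$, every optimal promotion satisfies*
$$
s_p^{\rm opt}(0)>0,\qquad \frac{d}{dt}s_p^{\rm opt}(0)\ge\Big(2\theta\big(1-\tfrac1M\big)-\delta\Big)s_p^{\rm opt}(0).
$$
4. *For every $\ell$, there is a directed network on which every $s_q^{\rm opt}$ has at least $\ell$ separate peaks.*

*Proof.* See Appendix E. ∎

By part 3, the rate $2\theta$ in part 1 is sharp. The reason is that when word of mouth is very cheap to promote, one adoption wins the whole network. If advertising is weak, this prize hardly diminishes with time, and it becomes easier to collect once the promotion of peer effects, which starts from zero, is under way.

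On the infinite complete network, by contrast, $s_p^{\rm opt}$ initially decreases whenever $q_0>\theta$ [8, Section 5.1]. Part 3 shows that this criterion fails on finite complete networks of every size $M\ge2$.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $K$ denotes a quantity $\kappa^C$, where the absolute constant $C$ may change from one occurrence to the next.

Let $G(\tau,t)$ be the propagator of (4), so that $S(\tau)=G(\tau,t)S(t)$. Let $\mathcal E$ be an exponential variable with rate $\theta$, with $\mathcal E=\infty$ if $\theta=0$, and put $\tau_t:=\min\{t+\mathcal E,T\}$. Then

$$
R[u]=1-\mathbb E[\nu S(\tau_0)],\qquad \mu(t)=\mathbb E[\nu G(\tau_t,t)]. \tag{8}
$$

The first identity holds since $\mathbb P(\tau_0>t)=e^{-\theta t}$ for $t<T$. The second is verified by differentiation. We also use (8) to define $R$ and $\mu$ for complex $u$.

By Duhamel's formula, the derivative of $S(\tau)$ in a direction $h$ is $\int_0^\tau G(\tau,t)(h_pB_p+h_qB_q)S(t)\,dt$. Since $\mathcal E$ is memoryless,

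$$
DR[u]h=2\langle\Phi(u),h\rangle,\qquad D\Pi[u]h=2\langle\Phi(u)-u,h\rangle. \tag{9}
$$

From (4) and (5),

$$
\Phi_i'=\theta\Phi_i+\tfrac\theta2\,\nu B_iS-\tfrac12\,\mu(B_iA-AB_i)S. \tag{10}
$$

When the rates are nonnegative, $A$ generates the following *backward process*. As time decreases, a set $\Omega$ gains each node $k\notin\Omega$ at rate $q_{k\to\Omega}$, and is killed at rate $p_\Omega$. The entry $G(\tau,t)_{\Omega,\Omega'}$ is the probability that the process started from $\Omega$ at time $\tau$ is alive and equal to $\Omega'$ at time $t$. In particular, $S_\Omega(t)$ is the probability of surviving from time $t$ to time $0$.

In this case $\mu(t)$ is a subprobability vector and $0\le S_{\Omega\cup\{k\}}\le S_\Omega\le1$. Hence

$$
A_0S\le0,\qquad \Phi(u)\ge0. \tag{11}
$$

None of (8)–(11) uses the normalization $p_*=1$.

**Lemma 1.** *An optimal promotion exists, and every optimal promotion is an extremal. Every extremal is continuously differentiable and takes values in $[0,\kappa^2]^2$.*

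*Proof.* We first maximize over measurable $u\ge0$ with $\|u\|<\infty$. Since $0\le R\le1$, a maximizing sequence is bounded, and a subsequence converges weakly to some $u\ge0$. The corresponding solutions $S$ are bounded and equicontinuous on bounded intervals. Along a further subsequence they converge locally uniformly. The limit solves (4) with control $u$, because $A$ is affine in $u$. By (8) the revenues converge, and the norm is weakly lower semicontinuous. Hence $u$ is a maximizer.

For any maximizer $u$ and finite $t_1\le T$, let $h=(\Phi(u)-u)\mathbf 1_{[0,t_1]}$. By (11), $u+\lambda h\ge0$ for $0\le\lambda\le1$, so (9) gives $\|h\|^2\le0$. Therefore $u=\Phi(u)$. Any extremal is bounded, since $\mu$ and $S$ are, and it is then $C^1$ by (4)–(6). In particular, the maximizer is a promotion.

Now let $u$ be an extremal, and write $|u|^2=u_p^2+u_q^2$. By (6) and (11),

$$
H=-\mu A_0S+|u|^2\ge|u|^2 .
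$$

Differentiating $H=-\mu AS-|u|^2$ and using (4)–(6) gives $H'=\theta(H+|u|^2-f')$. Therefore $(e^{-\theta t}H)'\ge-\theta e^{-\theta t}f'$. Since $f'\ge0$ and $f\le1$,

$$
|u(t)|^2\le H(t)\le\theta+e^{-\theta(\tau-t)}H(\tau),\qquad t\le\tau\le T .
$$

If $T=\infty$, let $\tau\to\infty$ to get $|u|^2\le\theta$. If $T<\infty$, then $\mu(T)=\nu$, and (3) gives $u_i(T)\le\kappa^2/2$ and $-\nu A_0S\le\kappa$. Hence $|u(t)|^2\le2\kappa+\kappa^4/2\le\kappa^4$. ∎

Let $\mathcal N_r$ be the convex set of complex-valued $u$ whose $\|\cdot\|_\infty$-distance from the functions with values in $[0,\kappa^2]^2$ is less than $r$. Put

$$
\eta:=\frac1{6\kappa^2},\qquad\Lambda:=2\kappa^4,\qquad K_0:=3000\,\kappa^{14}.
$$

**Lemma 2.** *The maps $R$ and $\Phi$ are holomorphic on $\mathcal N_\eta$. On this set, $|R|\le2$ and*

$$
|\Phi_i(u)(t)|,\ \ |\Phi_i(u)'(t)|\le K_0e^{-t/2}. \tag{12}
$$

*Proof.* By (3), $b_j\le\kappa^2$ and $\sum_kb_{k\to j}\le\kappa^2$. For $u\in\mathcal N_\eta$ we therefore have

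$$
\operatorname{Re}p_j\ge\tfrac56,\qquad\sum_k\big(|q_{k\to j}|-\operatorname{Re}q_{k\to j}\big)\le\tfrac13,\qquad|p_j|+\sum_k|q_{k\to j}|\le\Lambda .
$$

Let $\tilde A$ and $\tilde G$ correspond to the real rates $\tilde p_j=\frac12$ and $\tilde q_{k\to j}=|q_{k\to j}|$. Then $\operatorname{Re}A_{\Omega,\Omega}\le\tilde A_{\Omega,\Omega}$, and $|A_{\Omega,\Omega'}|\le\tilde A_{\Omega,\Omega'}$ off the diagonal. Expanding the propagators in the off-diagonal entries gives $|G|\le\tilde G$ entrywise. In particular, $|S_\Omega(t)|\le e^{-t/2}$ and $|R|\le2$.

We next bound the second moment of the size of the backward process of $\tilde A$, counting a killed set as empty. A set of size $m$ grows at rate at most $\Lambda m$. Since $m(2m+1)\le3m^2$, without killing the second moment grows by a factor of at most $e^3$ during a time $1/\Lambda$.

Start from a singleton at time $\tau$. If $\tau-t\le1/\Lambda$, the second moment at time $t$ is at most $e^3$. Otherwise, condition on the size $m$ at time $t+1/\Lambda$. From then on the killing rate is at least $m/2$, so the second moment at time $t$ is at most

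$$
e^3m^2e^{-m/(2\Lambda)}\le16e\Lambda^2 .
$$

In both cases, (8) yields

$$
\sum_\Omega|\mu_\Omega(t)|\,|\Omega|^2\le176\,\kappa^8. \tag{13}
$$

The absolute sums of row $\Omega$ of $A$ and of $B_i$ are at most $2\Lambda|\Omega|$ and $2\kappa^2|\Omega|$. These rows involve only sets of size at most $2|\Omega|$. Hence

$$
|(B_iS)_\Omega|\le2\kappa^2|\Omega|e^{-t/2},\qquad|(AB_iS)_\Omega|,\ |(B_iAS)_\Omega|\le16\kappa^6|\Omega|^2e^{-t/2}.
$$

Together with (6), (10) and (13), this gives (12).

Finally, $G(\tau,t)$ is an entire function of $u$. The bounds above show that the expectations in (8) are holomorphic, and hence so is $\Phi(u)(t)$ for each $t$. Since the bounds are uniform in $t$, Cauchy's estimates give holomorphy in $\|\cdot\|_\infty$. ∎

*Proof of Theorem 1.* Let

$$
Z:=4K_0/\eta,\qquad T_0:=\min\{T,2\log Z\},\qquad n:=\lceil2Z\log Z\rceil .
$$

The cells have length at most $1/Z$, and $e^{-t/2}\le1/Z$ for $T_0\le t<T$. By (12), and then by Cauchy's estimate,

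$$
\|(I-P)\Phi(u)\|_\infty\le\frac\eta4\ \text{ on }\mathcal N_\eta,\qquad\|(I-P)D\Phi(u)h\|_\infty\le\frac12\|h\|_\infty\ \text{ on }\mathcal N_{\eta/2}. \tag{14}
$$

Let $a\in\mathbb C^{2n}$ be at distance less than $\eta/4$ from $\mathcal A$. The ball $\|u-a\|_\infty\le\eta/4$ lies in $\mathcal N_{\eta/2}$. By (14), the map (7) sends this ball into itself and contracts it by a factor $\frac12$. Its unique fixed point $u_a$ satisfies $Pu_a=a$, and is real for real $a$. It is holomorphic in $a$, as a uniform limit of holomorphic iterates.

The components of $u_a$ are bounded by $\kappa^2+1$ before $T_0$, and by $K_0e^{-t/2}$ afterwards. Hence $g(a)=R[u_a]-\langle u_a,u_a\rangle$, with the bilinear form (2), is holomorphic and bounded by $K$. This proves part 1.

The fixed-point equation says that $\Phi(u_a)-u_a=P\Phi(u_a)-a$. By (9) and $Pu_a=a$, for every $\dot a\in\mathbb R^{2n}$,

$$
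Dg(a)\dot a=2\langle P\Phi(u_a)-a,\dot a\rangle .
$$

So $\nabla g(a)=0$ if and only if $u_a=\Phi(u_a)$. A real $u\in\mathcal N_\eta$ is at least $-1/\kappa$, so its rates are nonnegative by (3). Thus, if $a\in\mathcal A$ and $\nabla g(a)=0$, then $u_a\ge0$ by (11), and $u_a$ is an extremal.

Conversely, let $u$ be an extremal and let $a=Pu$. By Lemma 1, $a\in\mathcal A$. Also $u=a+(I-P)\Phi(u)$, so $u$ lies in the above ball by (14). Hence $u=u_a$, which proves part 2.

For real $u\in\mathcal N_\eta$, let $u^+=\max\{u,0\}$. Integrating (9) from $u$ to $u^+$ and using (11) gives

$$
\Pi[u^+]\ge\Pi[u]+\|u^+-u\|^2. \tag{15}
$$

Therefore $g\le\Pi^{\rm opt}$ on $\mathcal A$, and $g(a)=\Pi^{\rm opt}$ forces $u_a$ to be nonnegative and optimal. By Lemma 1 and part 2, an optimal promotion exists, and each one equals some $u_a$. This proves part 3. ∎

## Appendix B. Proof of Theorem 2

Let $\xi(r)$, $r\ge0$, be the increasing set-valued Markov chain that starts from a uniformly random singleton, gains $k$ at rate $q^0_{k\to\xi}$, and is never killed. We take it independent of $\mathcal E$.

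If all $b_{k\to j}=0$, the backward process is $\xi$ with killing, so

$$
\nu S(\tau)=\mathbb E\exp\Big(-\int_0^\tau p_{\xi(\tau-r)}(r)\,dr\Big). \tag{16}
$$

This is convex in $u$. Hence $\Pi$ is strictly concave, and by (9) there is at most one extremal. Part 1 now follows from Lemma 1.

For part 2, let $v\ge0$ be a bounded control. Use $\sigma=\int_0^t(1+\beta v_q)$ as the time variable, and fix its final value $\Sigma$. Define, as functions of $\sigma\in[0,\Sigma]$,

$$
x:=\frac{dt}{d\sigma}=\frac1{1+\beta v_q},\qquad y:=xv_p .
$$

The bounded controls with this value of $\Sigma$ correspond bijectively to the convex set of bounded pairs $(x,y)$ with $\inf x>0$, $x\le1$, $y\ge0$ and $\int_0^\Sigma x=T$. In the new time the internal rates are $q^0_{k\to j}$. Hence

$$
\Pi=1-\mathbb E\exp\Big(-\int_0^\Sigma\big(p^0_{\xi(\Sigma-\sigma)}x+b_{\xi(\Sigma-\sigma)}y\big)d\sigma\Big)-\int_0^\Sigma\frac{y^2+\beta^{-2}(1-x)^2}{x}\,d\sigma .
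$$

The last integrand has a positive definite Hessian, so $\Pi$ is strictly concave in $(x,y)$.

Let $u$ be an extremal, and let $v\ne u$ have the same $\Sigma$. Join them by a segment in the variables $(x,y)$. Let $u^\lambda$ and $t^\lambda(\sigma)$ be the corresponding controls and clocks, with $u^0=u$. Uniformly in $\sigma$,

$$
t^\lambda(\sigma)=t^0(\sigma)+O(\lambda),\qquad u^\lambda(t^\lambda(\sigma))=u(t^0(\sigma))+O(\lambda).
$$

Since $u$ is Lipschitz, $\|u^\lambda-u\|_\infty=O(\lambda)$. By (9) and Lemma 2, $\Pi[u^\lambda]=\Pi[u]+O(\lambda^2)$. Strict concavity in $\lambda$ gives $\Pi[v]<\Pi[u]$. ∎

## Appendix C. Proof of Theorem 3

We first show that an error in $u_a$ has only a quadratic effect on the profit.

**Lemma 3.** *If $a\in\mathcal A$, and $v\in\mathcal N_{\eta/2}$ is real with $Pv=a$, then*

$$
\tfrac12\|v-u_a\|^2\le g(a)-\Pi[v]\le\tfrac32\|v-u_a\|^2 .
$$

*Proof.* For real $u\in\mathcal N_{\eta/2}$, let $\mathcal L=(I-P)D\Phi(u)$ act on the bounded real $h$ with $Ph=0$. It is symmetric, since $2\langle\mathcal Lh,h'\rangle=D^2R[u](h,h')$. We transfer the bound (14) to $\|\cdot\|$ by the argument of Lax [13]. If $\|h\|=1$, symmetry gives $\|\mathcal L^ih\|^2\le\|\mathcal L^{2i}h\|$. Hence $\|\mathcal Lh\|\le\|\mathcal L^{i}h\|^{1/i}$ whenever $i$ is a power of two. As $\int_0^Te^{-\theta t}dt<\infty$, letting $i\to\infty$ and using (14) gives $\|\mathcal Lh\|\le\frac12$.

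Therefore $-3\|h\|^2\le D^2\Pi[u](h,h)\le-\|h\|^2$ when $Ph=0$. For such $h$ we also have $D\Pi[u_a]h=0$. Taylor's formula with $h=v-u_a$ gives the result. ∎

**Step 1: Sampling $R$ and $\Phi$.** Let $v\in\mathcal N_\eta$ be a real step function that can be evaluated in constant time. We simulate the backward process by thinning. In state $\Omega$, move back by an exponential time of rate $\Lambda|\Omega|$, and choose $j\in\Omega$ uniformly. Then do one of the following:

- with probability $p_j/\Lambda$, kill the process;
- with probability $q_j^0/\kappa$, draw $k$ by a query, and add it to $\Omega$ with probability $\kappa q_{k\to j}/(\Lambda q^0_{k\to j})$;
- otherwise, do nothing.

Each rate is at most $\Lambda/\kappa$ times its baseline value, so these probabilities are valid, and they produce the correct rates. Every step kills with probability at least $1/(2\Lambda)$. The number of steps is thus dominated by a geometric variable of mean $2\Lambda$. For a run from a singleton, the expected cost and the second moment of $|\Omega|$ are therefore at most $K$.

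By (8), $R[v]$ is the probability that a run from a random node at time $\tau_0$ is killed before it reaches time $0$.

To sample $\Phi(v)(t)$, run from a random node at time $\tau_t$ back to time $t$, and return zero if the run is killed. Otherwise, let $\Omega$ be its state. Choose $j\in\Omega$ uniformly and draw $k$ by a query. Let $Y_{\Omega'}$ indicate that a further run, from $\Omega'$ at time $t$, survives to time $0$. Return

$$
\tfrac12\,b_\Omega Y_\Omega,\qquad\tfrac12\,|\Omega|\,q_j^0\,\frac{b_{k\to j}}{q^0_{k\to j}}\,\big(Y_\Omega-Y_{\Omega\cup\{k\}}\big),
$$

where the second value is zero if $q_j^0=0$. By (6) and (8), these are unbiased estimates of $\Phi_p$ and $\Phi_q$. Their variances and expected costs are at most $K$. A median of sample means therefore estimates $R[v]$ or $\Phi(v)(t)$ within $\delta$, with failure probability $\rho$, at expected cost $K\delta^{-2}\log(2/\rho)$.

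**Step 2: Evaluating $g$.** Let $a\in\mathcal A$ and $\delta\le\eta/20$, and put $T_1=\min\{T,2\log(K_0/\delta)\}\ge T_0$. Subdivide the cells and $[T_0,T_1)$ evenly into intervals of length at most $\delta/K_0$. This takes at most $K\delta^{-1}\log(1/\delta)$ intervals.

Let $\hat\Phi(v)$ be the step function that vanishes after $T_1$, and on each interval equals an estimate, within $\delta$, of $\Phi(v)$ at the left endpoint. By (12), $\|\hat\Phi(v)-\Phi(v)\|_\infty\le2\delta$.

Starting from $v=a$, iterate $v\leftarrow a+(I-P)\hat\Phi(v)$ with fresh samples. Each step differs from (7) by at most $4\delta$. By (14), $\|v-a\|_\infty\le\eta/4+4\delta<\eta/2$ throughout, and after $\lceil\log_2(1/\delta)\rceil$ steps $\|v-u_a\|_\infty\le9\delta$. After $T_1$ we have $v=0$ and $u_a=\Phi(u_a)$, so (12) gives

$$
\|v-u_a\|^2\le162\,\delta^2T_1+2\delta^2\le K\delta^{3/2}.
$$

Given $0<\varepsilon_1\le1/10$, take $\delta=\varepsilon_1^{2/3}/K$. Lemma 3 then gives $|g(a)-\Pi[v]|\le\varepsilon_1/2$. We compute $\|v\|^2$ exactly, and estimate $R[v]$ within $\varepsilon_1/2$ by Step 1. Since $\delta^{-3}\le K\varepsilon_1^{-2}$, we obtain $g(a)$ within $\varepsilon_1$, with failure probability $\rho$, at expected cost

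$$
K\varepsilon_1^{-2}\log^3\frac1{\varepsilon_1\rho}. \tag{17}
$$

**Step 3: Interpolating $g$.** We use two facts on interpolation of degree $\ell$ at the Chebyshev points of $[-1,1]$ [17, Theorems 8.2 and 15.2].

- The interpolation operator has sup-norm at most $1+\frac2\pi\log(\ell+1)\le\ell+1$.
- If a function is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and sum of semiaxes $r>1$, the interpolation error is at most $4Br^{-\ell}/(r-1)$.

Let $d=2n$. By part 1 of Theorem 1, after rescaling the second fact applies to $g$ in each variable, with $r=1+1/K$. Interpolating one variable at a time, the error on $\mathcal A$ is at most $d(\ell+1)^dKe^{-\ell/K}$. This is at most $\varepsilon/20$ for a suitable $\ell\le K\log(1/\varepsilon)$.

Apply Step 2 at the $(\ell+1)^d$ interpolation points, with $\varepsilon_1=\varepsilon(\ell+1)^{-d}/20$ and $\rho=(\ell+1)^{-d}/12$. The polynomial $\hat g$ that interpolates the estimates satisfies $|\hat g-g|\le\varepsilon/10$ on $\mathcal A$.

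**Step 4: Global maximization.** By Renegar [15], the solvability of $m$ polynomial inequalities of degree at most $\ell'\ge2$ in $d$ real unknowns can be decided in $(m\ell')^{O(d)}$ operations. Using this test, we find by bisection a level $y$ with

$$
\max_{\mathcal A}\hat g-\varepsilon/10\le y\le\max_{\mathcal A}\hat g .
$$

We then bisect the coordinates until we have a box of side $\varepsilon/K$ that contains a point with $\hat g\ge y$. By Cauchy's estimate, $g$ is $K$-Lipschitz on $\mathcal A$. Hence the center $\hat a$ of the box satisfies $g(\hat a)\ge\Pi^{\rm opt}-\varepsilon/2$.

Apply Step 2 at $\hat a$ and return $v^+$. By (15), this promotion is $\varepsilon$-optimal.

The probability that some estimate fails is at most $1/6$, and we abort if an iterate leaves $\mathcal N_{\eta/2}$. By (17), the expected cost is at most

$$
\varepsilon^{-2}\big(K\log(1/\varepsilon)\big)^{O(d)}\le\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^K .
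$$

Stopping after six times this many operations adds at most $1/6$ to the failure probability. ∎

## Appendix D. Proof of Theorem 4

We construct a network that rewards spending in prescribed windows of time. As in [12], the hardness comes from a covering problem. Here the chosen objects are time windows rather than nodes. We work in unnormalized units, with $\theta=0$ and all $b_j=0$.

Let $\Gamma$ be a graph with vertices $1,\dots,N$ and $m$ edges, where $1\le m\le3N/2$. Let

$$
0<\zeta\le0.01,\qquad T=2N+1,\qquad L=\lceil(10N/\zeta)^3\rceil .
$$

The network has three parts.

- There is a root, whose external rate is $L$.
- For each vertex $i$, there is a directed path from the root to a node $z_i$. It has three consecutive segments: $(2i-1)L$ edges of rate $L$, a *gate* of $L$ edges of rate $L(\zeta+u_q)$, and $(T-2i)L$ edges of rate $L$. The paths share only the root.
- For each edge $\{i,i'\}$ of $\Gamma$, there are $L^2$ *consumers*. Each is influenced by $z_i$ and by $z_{i'}$ at rate $L$.

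All nodes other than the root have external rate $\zeta/(2MT)$. For $\gamma\le3N$, both $M$ and $\kappa$ are bounded by polynomials in $N/\zeta$.

Write $F(u)=f(T)$, and define

$$
W_i:=[2i-1-\zeta,\,2i+\zeta],\qquad J(u):=\Big\{i:\int_{W_i}u_q\,dt\ge1-3\zeta\Big\}.
$$

For a set $J$ of vertices, let $\operatorname{cov}(J)$ be the number of edges of $\Gamma$ that meet $J$.

**Lemma 4.**

1. *Every promotion satisfies $F(u)\le\operatorname{cov}(J(u))/m+2\zeta$, and $\int_{W_i}u_q^2\ge1-8\zeta$ for $i\in J(u)$.*
2. *For every $J$, there is a promotion $u^J$ with $F(u^J)\ge\operatorname{cov}(J)/m-2\zeta$ and $\|u^J\|^2\le(1+8\zeta)|J|$.*

*Proof.* Give each edge of the network an independent exponential threshold of mean one. The edge transmits when its rate, integrated from the adoption time of its tail, reaches the threshold. Consider the following event, which does not depend on $u$:

- the root adopts by time $\zeta$, and no other node receives an external influence by time $T$;
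- on each segment, the sum of the thresholds is within $\zeta L$ of its mean;
- every edge into a consumer has threshold at most $\zeta L$.

By Chebyshev's inequality and a union bound, this event fails with probability at most

$$
\frac\zeta2+\frac{NT}{L\zeta^2}+(1+2mL^2)e^{-\zeta L}\le\zeta .
$$

Also, the fraction of nodes that are not consumers is at most $(1+NTL)/(mL^2)\le\zeta$.

On this event, gate $i$ is entered during $[2i-1-\zeta,\,2i-1+2\zeta]$. Crossing it requires an integral of $\zeta+u_q$ between $1-\zeta$ and $1+\zeta$. The last segment takes a time within $\zeta$ of $T-2i$.

If $z_i$ adopts by time $T$, the gate was therefore crossed within $W_i$. Thus $\int_{W_i}(\zeta+u_q)\ge1-\zeta$, and so $i\in J(u)$. This gives the upper bound on $F$. For $i\in J(u)$, the Cauchy–Schwarz inequality gives $\int_{W_i}u_q^2\ge(1-3\zeta)^2/(1+2\zeta)\ge1-8\zeta$.

For part 2, let $u_q^J=(1+\zeta)/(1-4\zeta)$ on $[2i-1+2\zeta,\,2i-2\zeta]$ for $i\in J$, and spend nothing else. On the above event, each such $z_i$ adopts by time $T-\zeta$, and its consumers adopt by time $T$. Each window costs $(1+\zeta)^2/(1-4\zeta)\le1+8\zeta$. ∎

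*Proof of part 1 of Theorem 4.* Let $\Gamma$ be a single edge, and let $\gamma=2$. By Lemma 4, $\Pi^{\rm opt}\ge1-12\zeta$. As in Lemma 1, $\Pi$ has a maximizer $u$ on the set $\{u\ge0,\ \|u\|^2\le\frac12\}$. On this set $J(u)=\emptyset$, so

$$
0\le\Pi[0]\le\Pi[u]\le4\zeta-\|u\|^2 .
$$

The constraint on the norm is thus inactive, and the variation in Lemma 1 shows that $u$ is an extremal. Its profit is at most $4\zeta$, and $\zeta$ can be arbitrarily small. ∎

*Proof of part 2.* Let $\Gamma$ be a single edge, with $\zeta=0.01$ and $\gamma=4$. Take many disjoint copies of the network. Leave a fraction $\alpha$ of them unchanged, and set all $b_{k\to j}=0$ in the others. These networks satisfy (3) with a common $\kappa_0$, and their profit is

$$
\Pi_\alpha[u]=4\alpha F(u)+4(1-\alpha)F(0)-\|u\|^2 .
$$

For every real $\alpha\in(0,1)$, the maximum $V(\alpha)$ of $\Pi_\alpha$ is attained, by Lemma 1 with income $4\alpha$. The function $V$ is convex, and each maximizer $u$ yields a subgradient $4(F(u)-F(0))$ at $\alpha$.

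Suppose a maximizer has $F(u)>0.02$. By Lemma 4, $\|u\|^2\ge0.92$. Comparison with $0$ gives $4\alpha\ge0.92$. Comparison with $u^{\{1\}}$ gives $4\alpha(0.98-F(u))\le0.16$, so $F(u)>0.8$.

Thus every maximizer has either $F\le0.02$ or $F>0.8$. The first case holds at $\alpha=1/8$. The second holds at $\alpha=1/2$, again by comparison with $u^{\{1\}}$. Since derivatives have the intermediate value property, $V$ is not differentiable at some $\alpha_*\in[1/8,1/2]$. Hence there is $c_1>0$ such that, for all small $x>0$,

$$
\tfrac12\big(V(\alpha_*+x)+V(\alpha_*-x)\big)\ge V(\alpha_*)+c_1x .
$$

Let $\alpha_\pm=\alpha_*\pm6\varepsilon/c_1$. No promotion is within $5\varepsilon$ of the maximum of both $\Pi_{\alpha_+}$ and $\Pi_{\alpha_-}$, since averaging would give $\Pi_{\alpha_*}[u]>V(\alpha_*)$.

Now fix $\alpha\in\{\alpha_+,\alpha_-\}$, and leave each copy unchanged independently with probability $\alpha$. With enough copies, the realized fraction is within $\varepsilon/8$ of $\alpha$ with probability at least $0.99$. In that case, an $\varepsilon$-optimal promotion is within $5\varepsilon$ of the maximum of $\Pi_\alpha$.

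The output of the algorithm therefore identifies $\alpha$ with probability at least $0.65$. Each query reveals the type of at most one copy, so it adds $O(\varepsilon^2)$ to the relative entropy between the two laws of the transcript. By Pinsker's inequality, at least $c\,\varepsilon^{-2}$ queries are needed. ∎

*Proof of part 3.* Let $\Gamma$ be cubic, let $\gamma=2m=3N$, and let $\mathrm{vc}\ge N/2$ be the minimum size of a vertex cover. Let $u$ be $\varepsilon$-optimal, put $J=J(u)$, and let $w$ be the total spending outside the windows $W_i$. By Lemma 4,

$$
\Pi^{\rm opt}\ge2m-\mathrm{vc}-14N\zeta,\qquad\Pi[u]\le2\operatorname{cov}(J)-|J|-w+14N\zeta .
$$

Therefore

$$
|J|+2\big(m-\operatorname{cov}(J)\big)+w\le\mathrm{vc}+(28\zeta+3\varepsilon)N. \tag{18}
$$

Adding to $J$ one endpoint of each uncovered edge gives a vertex cover of size at most $(1+56\zeta+6\varepsilon)\,\mathrm{vc}$. For some $c_2>0$, it is NP-hard to approximate minimum vertex cover on cubic graphs within a factor $1+c_2$ [2]. It remains to choose rational constants $\zeta\le0.01$ and $\varepsilon_0$ with $56\zeta+6\varepsilon_0<c_2$. ∎

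## Appendix E. Proof of Theorem 5

By Lemma 1, an optimal promotion satisfies $u=\Phi(u)$. Since $B_p=-\operatorname{diag}(b_\Omega)$, equation (10) reads

$$
u_p'=\theta u_p-\frac\theta{2M}\sum_jb_jS_{\{j\}}-\frac12\sum_\Omega\mu_\Omega\sum_{k\notin\Omega}q_{k\to\Omega}\,b_k\,S_{\Omega\cup\{k\}}. \tag{19}
$$

Hence $u_p'\le\theta u_p$. This proves part 1, and also part 2 when $\theta=0$.

If all $b_{k\to j}=0$, then (6) and (8) give, as in (16),

$$
u_p(t)=\frac12\,\mathbb E\Big[b_{\xi(\tau_t-t)}\exp\Big(-\int_0^{\tau_t}p_{\xi(\tau_t-r)}(r)\,dr\Big)\Big].
$$

For fixed $\mathcal E$, the time $\tau_t$ is nondecreasing in $t$, and $\tau_t-t$ is nonincreasing. Since $\xi$ only grows, both factors in the expectation are nonincreasing in $t$. This completes part 2.

For part 3, we may take $\gamma=1$. Fix $p_0=b_p<\min\{1/M,\delta/4\}$. By (6), $u_p\le Mb_p/2\le1$, so $p_j\le2p_0$. Let $Q(t)=\int_0^t(q_0+b_qu_q)$. We claim that for each $t_0\in(0,T)$, we have $Q(t_0)\to\infty$ as $b_q\to\infty$, uniformly over the optimal promotions.

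Suppose instead that $Q(t_0)\le Q_0$ along a sequence, and let $t\in[t_0/4,t_0/2]$. With probability $1-e^{-\theta t_0/2}$ we have $\mathcal E\le t_0/2$, and then $\tau_t\le t_0$. Requiring the backward process to make no move gives

$$
\sum_j\mu_{\{j\}}(t)\ge(1-e^{-\theta t_0/2})\,e^{-Q_0-2p_0t_0}.
$$

Next, let $k\ne j$. Require that $k$ receive an external influence by time $t$, while none of the Poisson clocks that act on $j$ rings. This gives

$$
S_{\{j\}}(t)-S_{\{j,k\}}(t)\ge(1-e^{-p_0t_0/4})\,e^{-Q_0-2p_0t_0}.
$$

By (6), $u_q\ge c\,b_q$ on $[t_0/4,t_0/2]$, with $c>0$ independent of $b_q$. Thus $Q(t_0)\ge c\,b_q^2t_0/4\to\infty$, which is a contradiction.

By the claim, the probability that the backward process started at $\tau_0$ is alive at time $0$ and differs from $\mathcal M$ tends to zero. So $\mu_\Omega(0)\to0$ for $\Omega\ne\mathcal M$. The killing rate is at most $2p_0M$, and therefore

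$$
\liminf_{b_q\to\infty}\mu_{\mathcal M}(0)\ge\mathbb E\,e^{-2p_0M\mathcal E}=\frac\theta{\theta+2p_0M}.
$$

At $t=0$ all $S_\Omega=1$, so $u_q(0)=0$ and $u_p(0)=\frac{b_p}2\sum_\Omega\mu_\Omega(0)|\Omega|>0$. By (19),

$$
\frac{u_p'(0)}{u_p(0)}=\theta-\frac{\theta+\frac{q_0}{M-1}\sum_\Omega\mu_\Omega(0)\,|\Omega|\,(M-|\Omega|)}{\sum_\Omega\mu_\Omega(0)\,|\Omega|}.
$$

As $b_q\to\infty$, the lower limit of this ratio is at least $\theta(1-1/M)-2p_0$. Since $s_p'/s_p=2u_p'/u_p$ and $4p_0<\delta$, part 3 follows.

For part 4, take the network of Appendix D for a cubic graph with $N\ge2\ell$, with $\gamma=2m$ and $\zeta=1/(200N)$. Apply (18) with $\varepsilon=0$. Since $\mathrm{vc}\le|J|+m-\operatorname{cov}(J)$, we get

$$
m-\operatorname{cov}(J)+w\le0.14 .
$$

So $J$ is a vertex cover, $|J|\ge N/2\ge\ell$, and $w\le0.14$. By Lemma 4, the average of $s_q^{\rm opt}$ exceeds $0.9$ on every $W_i$ with $i\in J$. On each of the two gaps adjacent to such a window, its average is below $0.15$. Hence each of these windows gives a separate peak. ∎
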